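# How Much Burn-in Does Low Variance Remove? Tight Rates for Multinomial Logit MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Markov decision processes with multinomial logit (MNL) transitions carry an additive burn-in term of order $\kappa^{-1}$ or larger, where $\kappa$ is the smallest curvature of the model over the parameter ball. Variance-adaptive analyses shrink the leading term when the transition variance $\sigma^2$ is small, but leave the burn-in unchanged. We determine how the burn-in depends on the variance. If the learner is given a bound on $\sigma^2$, the optimal burn-in is $d^2H^2\sigma/\sqrt\kappa$, up to logarithmic factors. If it is not, the dependence on $\kappa$ is $\kappa^{-1/2}$, and low variance does not help until $\sigma^2$ falls below order $\kappa^{1/\sqrt2}$. For $\sigma^2=4\kappa^c$ beyond that threshold, it is $\kappa^{-c\sqrt{1-c^2}}$. One algorithm, which solves only convex programs, attains all of these rates, and we prove matching lower bounds.

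## 1 Introduction

MNL function approximation models the next-state distribution of a Markov decision process (MDP) as a softmax of $d$ known features (Hwang and Oh, 2023). The model always produces valid distributions, but the softmax can be very flat. Its smallest curvature $\kappa$ can be exponentially small in the radius of the parameter ball. Cho et al. (2024) and Li et al. (2024) removed $\kappa$ from the leading term of the regret over $K$ episodes of length $H$, at the price of an additive term $d^2H^2\kappa^{-1}$.

Kim, Oh, Iyengar and Zeevi (2026) proposed to measure the difficulty of an instance by a reward-independent transition variance $\sigma^2\in[4\kappa,1]$. They observe that the gain in the leading term is greatest when $\sigma^2$ is of order $\kappa$. However, in that regime the leading term scales as $\sqrt{\kappa K}$, so an additive $\kappa^{-1}$ dominates it until $K$ is of order $\kappa^{-3}$. This suggests a question: *is the burn-in itself variance-adaptive?*

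We show that it is, and that the answer depends on whether the learner knows the variance. Write $\sigma^2=4\kappa^c$ and define

$$
f(c)=\begin{cases}c,&0<c\le 1/2,\\ 1/2,&1/2\le c\le 1/\sqrt2,\\ c\sqrt{1-c^2},&1/\sqrt2\le c\le1.\end{cases}
$$

**Table 1.** Upper bounds, without logarithmic factors. Here $W$ is the cumulative variance of the optimal value function along the learner's path, and $B$ bounds the logits.

| Paper | Leading term | Burn-in |
|---|---|---|
| Cho et al. (2024), Li et al. (2024) | $dH^2\sqrt K$ | $d^2H^2\kappa^{-1}$ |
| Kim et al. (2026), as stated (see Remark 8) | $dH\sqrt{\sum\sigma_{k,h}^2}$ | $d^{5/2}H^{5/2}\kappa^{-1}$ |
| Boudart et al. (2026) | $Bd\sqrt{HW}$ | $d^6\kappa^{-8}$ exploration episodes |
| **This work**, every instance | $d\sqrt{HW}$ | $d^2H^2\kappa^{-1/2}$ |
| **This work**, unknown variance, $c\ge1/\sqrt2$ | $d\sqrt{HW}$ | $d^2H^2\kappa^{-c\sqrt{1-c^2}}$ |
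| **This work**, known variance bound | $d\sqrt{HW}$ | $d^2H^2\sigma\kappa^{-1/2}$ |

Our contributions are the following.

- **A variance-adaptive burn-in.** On every MNL-MDP, $\kappa^{-1}$ can be replaced by $\kappa^{-1/2}$, and by less when the realized variance is small (Theorem 5). The leading term depends on $B$ only logarithmically.

- **Minimax regret for known variance.** We match both terms of the upper bound in $d,H,K,\sigma$ and $\kappa$ (Theorem 7).

- **The price of not knowing the variance.** For two-point transitions of variance $4\kappa^c$, the optimal exponent of $1/\kappa$ is exactly $f(c)$ (Theorem 9). For every $c\in(1/3,1)$, a learner that is told the variance does polynomially better.

- **A reflection inequality.** The upper bounds rest on a geometric inequality (Lemma 3). It shows that the optimistic probability of a rare transition decays quadratically in the number of attempts, even when no attempt is repeated.

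## 2 Related Works

The closest results are those in Table 1. Boudart et al. (2026) obtain the optimal dependence on the value variance, which they evaluate at the optimal action. Their algorithm uses forced exploration and a nonconcave maximization. Park et al. (2025) prove an $\Omega(dH^{3/2}\sqrt K)$ lower bound using the chain construction of Zhou et al. (2021), which we also use. These lower bounds concern only the leading term.

For logistic bandits, Abeille et al. (2021) bound the additive term by the inverse curvature at the true parameter, and remove it for special action sets. Case (c) of Theorem 5 is the analogue of their first bound. Dong et al. (2019) construct hard instances in which one good action hides among many bad ones. Bakhtiari et al. (2025) use a related geometry to show that the eluder dimension is exponential in the parameter radius. Our hard instances belong to this family. We are not aware of earlier work that identifies the exponent of $\kappa$ in the regret or its dependence on the variance. In tabular average-reward MDPs, Zamir et al. (2026) show that prior knowledge of the bias span changes the attainable burn-in.

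Several of our tools are standard. These are likelihood-ratio confidence sets (Lee et al., 2024), their Hellinger analysis (van de Geer, 2000), elliptical potentials with uncertainty weights (Abbasi-Yadkori et al., 2011; He et al., 2022), and the total variance argument (Azar et al., 2017). The entrywise maximum of a family of distributions goes back to Shtarkov (1987).

## 3 Multinomial Logit Markov Decision Process

The state and action spaces are finite, and the reward $r(s,a)\in[0,1]$ is known. In episode $k$, the environment picks $s_{k,1}$, and the learner runs a policy $\pi_k$ for $H$ steps. With $V^\pi_h$, $V_h^\star$ and $Q_h^\star$ the usual value functions, the regret is
$$\mathrm{Reg}=\sum_{k=1}^K\big(V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

**Definition 1 (MNL-MDP).** Each triple $(h,s,a)$ has a known reachable set $\mathcal S_h(s,a)$ and known features $\phi_{s'}=\phi_{s'}(s,a)\in\mathbb R^d$. Let $p_\theta(s')\propto\exp(\phi_{s'}^\top\theta)$ on the reachable set. The next state is drawn from $p^\star=p_{\theta_h^\star}$, where $\theta_1^\star,\dots,\theta_H^\star$ are unknown points of a known Euclidean ball centered at the origin. After rescaling the features, this is the unit ball $\mathbb B$.

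We drop the triple from the notation when it is clear, and write $pV=\sum_{s'}p(s')V(s')$. A triple is *stochastic* if it has at least two reachable states. We assume that some triple is stochastic.

**Definition 2 (Curvature and Variance).** Let
$$
\kappa=\min p_\theta(s')\big(1-p_\theta(s')\big),\qquad L=\log(1/\kappa),\qquad \sigma^2=\max_{\|x\|_\infty\le1}\mathrm{Var}_{p^\star}(x).
$$
The minimum is over stochastic triples, reachable $s'$ and $\theta\in\mathbb B$. The variance is defined at each triple, and $\sigma_{k,h}^2$ is its value at $(h,s_{k,h},a_{k,h})$.

This $\sigma^2$ is the variance of Kim et al. (2026). They define $\kappa$ through the least eigenvalue of $\mathrm{diag}(p)-pp^\top$. That matrix annihilates the all-ones vector, so the eigenvalue must be taken on the orthogonal complement. There it lies between $\min_{s'}p(s')$ and $2\min_{s'}p(s')(1-p(s'))$, so the two definitions agree within a factor of two. The constant $\min p(s')p(s'')$ used by Li et al. (2024) and Boudart et al. (2026) is at most our $\kappa$.

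We will use the following facts, valid for $\theta\in\mathbb B$:
$$
p_\theta(s')\ge e^{-L},\qquad |\mathcal S_h(s,a)|\le e^L,\qquad \|\phi_{s'}-\phi_{s''}\|\le L, \tag{1}
$$
$$
4p^\star(s')(1-p^\star(s'))\le\sigma^2,\qquad 1-\max_{s'}p^\star(s')\le\sigma^2. \tag{2}
$$
The last bound in (1) holds because $(\phi_{s'}-\phi_{s''})^\top\theta=\log(p_\theta(s')/p_\theta(s''))\le L$ on all of $\mathbb B$. For the first bound in (2), take $x=1$ at $s'$ and $x=-1$ elsewhere. For the second, independent random signs give mean variance $1-\sum_{s'}p^\star(s')^2$.

Throughout, $C$ denotes an absolute constant, and $\tilde O$ hides powers of $L$ and of $\log(KH/\delta)$.

## 4 Parameter Estimation Procedure

Failing to observe a rare transition gives one-sided information: it bounds a logit from above only. We therefore keep a level set of the likelihood and do not round it to an ellipsoid.

### 4.1 Likelihood Confidence Sets

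Fix $\delta\in(0,1)$ and let $\beta=d\log(3KL)+\log(H/\delta)+1$. Let $\mathcal L_{k,h}(\theta)$ be the negative log-likelihood of the step-$h$ transitions seen before episode $k$. Define the convex set
$$
\mathcal C_{k,h}=\Big\{\theta\in\mathbb B:\ \mathcal L_{k,h}(\theta)\le\min_{\mathbb B}\mathcal L_{k,h}+\beta\Big\}.
$$
For the analysis, let $D_{k,h}(\theta)=\sum_{s'}(\sqrt{p_\theta(s')}-\sqrt{p^\star(s')})^2$ at the triple visited at $(k,h)$. Define the nested sets
$$\mathcal D_{k,h}=\Big\{\theta\in\mathbb B:\sum_{j<k}D_{j,h}(\theta)\le3\beta\Big\}.$$

**Lemma 1 (Coverage).** With probability at least $1-2\delta$, we have $\theta_h^\star\in\mathcal C_{k,h}\subseteq\mathcal D_{k,h}$ for all $k\le K$ and $h\le H$.

Let $\omega_{k,h}(\xi)=\max_{\theta\in\mathcal D_{k,h}}|(\theta-\theta_h^\star)^\top\xi|$. With $s',s''$ drawn independently from $p^\star$ at the visited triple, put
$$\chi_{k,h}=\mathbb E\min\{1,\omega_{k,h}(\phi_{s'}-\phi_{s''})^2\}.$$

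**Lemma 2 (Clipped Potential).** For each $h$, $\sum_{k\le K}\chi_{k,h}\le352\beta^2$.

### 4.2 The Reflection Inequality

Lemma 2 controls the uncertainty about transitions that actually occur. The burn-in comes from transitions that are rare under $p^\star$ but likely under some plausible parameter.

Here is the idea, informally, for two-point transitions with logits $x^\top\theta$ and $\|x\|\le L$. After $n$ failed attempts, every plausible $\theta$ gives the average attempted feature $m$ a logit of at most about $-\log n$. In mean square, the reflected vector $x-2m$ is no longer than $x$. Hence a typical attempt satisfies
$$x^\top\theta=(x-2m)^\top\theta+2m^\top\theta\lesssim L-2\log n .$$
Its optimistic probability is thus at most about $1/(\kappa n^2)$, and $\sum_n\min\{\sigma^2,1/(\kappa n^2)\}$ is of order $\sigma/\sqrt\kappa$. If the variance is very small, then $m$ must be long, and a partial reflection $x-tm$ does better. The next lemma makes this rigorous.

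**Lemma 3 (Reflection Inequality).** Let $M\ge1$, $R\le M$, $N\ge M^2$ and $n\ge M^2N$. For $i\le n$, let $X_i$ be a finitely supported random vector with $\|X_i\|\le R$ and mean $\bar x_i$. Let $|b_i|\le M$, and let $\mathcal K_i\subseteq\mathbb B$ be nonempty. Suppose that
$$\sum_{j<i}(\bar x_j^\top\theta-b_j)_+\le N\quad\text{for all } i \text{ and all }\theta\in\mathcal K_i.$$
Then, with $\bar x=\frac1n\sum_i\bar x_i$, every $t\in[1,2]$ satisfies
$$
\frac1n\sum_{i=1}^n\Big(\mathbb E\sup_{\theta\in\mathcal K_i}X_i^\top\theta-tb_i\Big)\le\sqrt{R^2-t(2-t)\|\bar x\|^2}+8 .
$$

## 5 The Envelope Algorithm

The algorithm takes a number $\sigma_0\in(0,1]$ such that $\sigma^2\le\sigma_0^2$ at every triple. The choice $\sigma_0=1$ is always valid and represents no prior knowledge.

At each triple, let $\tilde p(s')=\max_{\theta\in\mathcal C_{k,h}}p_\theta(s')$. By (2), only the most likely next state can have true probability above $\sigma_0^2$. We therefore define the *envelope*
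$$
\bar p(s')=\begin{cases}\tilde p(s'),&\tilde p(s')\ge1-\sigma_0^2,\\ \min\{\tilde p(s'),\sigma_0^2\},&\text{otherwise.}\end{cases}
$$
Let $\hat p=p_{\hat\theta}$, where $\hat\theta\in\mathcal C_{k,h}$ attains $\max_{s'}\tilde p(s')$ at this triple. Let
$$w(s',s'')=\tfrac12\max_{\theta,\theta'\in\mathcal C_{k,h}}(\theta-\theta')^\top(\phi_{s'}-\phi_{s''}).$$
The bonus and the optimistic values are
$$
\Gamma(V)=\sum_{s',s''}\bar p(s')\,\hat p(s'')\min\{1,w(s',s'')\}\,|V(s')-V(s'')|,
$$
$$
\widehat Q_{k,h}(s,a)=\min\big\{H,\ r(s,a)+\hat p\widehat V_{k,h+1}+\Gamma(\widehat V_{k,h+1})\big\},\qquad \widehat V_{k,h}(s)=\max_a\widehat Q_{k,h}(s,a). \tag{3}
$$

> **Algorithm 1 (`ENV-MNL`).** Input: $\delta$ and $\sigma_0$. For $k=1,\dots,K$:
> 1. Form the sets $\mathcal C_{k,h}$.
> 2. Set $\widehat V_{k,H+1}=0$ and compute (3) for $h=H,\dots,1$.
> 3. For $h=1,\dots,H$, play $a_{k,h}\in\arg\max_a\widehat Q_{k,h}(s_{k,h},a)$.

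**Lemma 4 (Optimism of the Envelope Bonus).** Suppose $\theta_h^\star\in\mathcal C_{k,h}$ for all $h$. Then at every triple, $p^\star\le\bar p$, $\hat p\le\bar p$, and $|p^\star V-\hat pV|\le\Gamma(V)$ for all $V$. Consequently $\widehat Q_{k,h}\ge Q_h^\star$.

Since $\log p_\theta(s')$ is concave, every optimization over $\theta$ above is a convex program. With at most $U$ reachable states per triple, an episode requires $O(H|\mathcal S||\mathcal A|U^2)$ such programs. Unlike the one-pass method of Kim et al. (2026), the algorithm stores its past transitions.

## 6 Regret Analysis

Let $W=\sum_{k,h}\mathrm{Var}_{p^\star}(V_{h+1}^\star)$, summed over the visited triples. By Definition 2, $W\le H^2\sum_{k,h}\sigma_{k,h}^2$.

**Theorem 5 (Regret Upper Bound of `ENV-MNL`).** With probability at least $1-5\delta$,
$$
\mathrm{Reg}\le C\beta\sqrt{H\min\{W,KH^2\}}+C\beta^2H^2L^5\Lambda
$$
holds simultaneously for each of the following values of $\Lambda$:

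- (a) $\Lambda=\sigma_0/\sqrt\kappa$;
- (b) $\Lambda=\kappa^{-c\sqrt{1-c^2}}$, for any $c\in[1/\sqrt2,1]$ such that $\max_{k,h}\sigma_{k,h}^2\le4\kappa^c$;
- (c) $\Lambda=1/p_{\min}$, where $p_{\min}$ is the least true probability of a reachable state at a visited triple.

The algorithm knows neither $c$ nor $p_{\min}$. Suppose every stochastic triple has two reachable states and variance $4\kappa^c$. Then $p_{\min}\ge\kappa^c$, and with $\sigma_0=1$ the three cases combine to give $\Lambda\le\kappa^{-f(c)}$.

The main step is to bound the envelope mass of the overestimated states. At the triple visited at $(k,h)$, define
$$G_{k,h}=\{s':\bar p(s')>6p^\star(s')\},\qquad q_{k,h}=\sum_{s'\in G_{k,h}}\bar p(s').$$

**Lemma 6 (Total Overestimated Mass).** On the event of Lemma 1, for each $h$ and each $\Lambda$ in Theorem 5,
$$\sum_{k\le K}\min\{1,q_{k,h}\}\le C\beta^2L^5\Lambda.$$

We now turn to lower bounds. An *environment* consists of the states, actions, rewards, reachable sets, features and sequence of initial states. Only $\Theta=(\theta_1^\star,\dots,\theta_H^\star)$ is hidden from the learner.

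**Theorem 7 (Lower Bound for Known Variance).** Let $K\ge H\ge2$, $900\kappa\le\sigma_0^2\le1$ and $d\ge10L^3+1$. Put $T=K\min\{\sigma_0^2,1/H\}$. There is an environment with curvature $\kappa$ in which, for every algorithm, some $\Theta$ with all variances at most $\sigma_0^2$ gives
$$
\mathbb E\,\mathrm{Reg}\ge\frac{H^2}{C}\min\Big\{T,\ d\sqrt T+\frac{d^2\sigma_0}{L^4\sqrt\kappa}\Big\}.
$$

Since $\min\{W,KH^2\}\le H^3T$, Theorem 5 with $\delta=1/(KH)$ matches this bound once $T\ge d^2\sigma_0/\sqrt\kappa$. In that range, and under the conditions of Theorem 7, the minimax regret is
$$
\tilde\Theta\Big(dH^{3/2}\sqrt{K\min\{1,H\sigma_0^2\}}+\frac{d^2H^2\sigma_0}{\sqrt\kappa}\Big).
$$
The second term dominates until $T$ reaches order $d^2\sigma_0^2/\kappa$.

**Remark 8.** Theorem 7 also shows that the leading term stated by Kim et al. (2026) is too small by a factor $\sqrt H$, when their $\kappa$ is read as in Section 3. Take $\sigma_0^2=1/H$, $\kappa=\sigma_0^2/900$, $d=\lceil10L^3\rceil+1$ and $K=H^8$. Their bound is then $H^5\,\mathrm{polylog}(H)$, while the lower bound is $\Omega(H^{11/2})$. Their total variance lemma bounds the value variance by a multiple of $H\sum\sigma_{k,h}^2$, where $H^2\sum\sigma_{k,h}^2$ is needed in general. Our proofs use none of their results.

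**Theorem 9 (Lower Bound for Unknown Variance).** Let $H\ge2$, $c\in(0,1]$, $\kappa^c\le1/16$, $d\ge L^2+1$ and $K\ge H\kappa^{-1/2}$. There are an environment with curvature $\kappa$ and a parameter $\Theta^0$ with the following properties. Every stochastic triple has two reachable states and has variance $4\kappa^c$ under $\Theta^0$. Every algorithm with $\mathbb E\,\mathrm{Reg}<K/64$ for all $\Theta\in\mathbb B^H$ satisfies
$$
\mathbb E_{\Theta^0}\mathrm{Reg}\ge\frac{H^2\kappa^{-f(c)}}{3072}.
$$

This regret is entirely burn-in. Under $\Theta^0$, each visit to a stochastic triple costs at least $H/16$, so `ENV-MNL` has $W\le16H\,\mathrm{Reg}$. Theorem 5 then reduces to $\mathrm{Reg}=\tilde O(d^2H^2\Lambda)$.

With $d=\lceil L^2\rceil+1$ and $\sigma_0=1$, this matches Theorem 9 up to logarithmic factors. With $\sigma_0^2=4\kappa^c$, the exponent drops to $\min\{c,(1-c)/2\}$, which is below $f(c)$ for all $c\in(1/3,1)$. Even when $\sigma^2$ is a fixed multiple of $\kappa$ greater than $4\kappa$, not knowing it costs a factor $\exp(\Theta(\sqrt{L}))$.

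We note the scope of these results. Lemma 3 uses the Euclidean geometry of the parameter set. The lower bounds need $d$ to be at least polylogarithmic in $1/\kappa$, and they use exponentially many actions and several initial states. We have not optimized the powers of $L$.

## Appendix A: Missing Proofs

When a step $h$ is fixed, we omit it from subscripts.

### A.1 Proof of Lemma 1

Let $Z_k(\theta)=\mathcal L_k(\theta^\star)-\mathcal L_k(\theta)$. For fixed $\theta$, the process $e^{Z_k(\theta)}$ is a martingale. The process $\exp\big(\frac12Z_k(\theta)+\frac12\sum_{j<k}D_j(\theta)\big)$ is a supermartingale, because $\sum_{s'}\sqrt{p_\theta p^\star}=1-D_j/2\le e^{-D_j/2}$.

Take a $1/(KL)$-net of $\mathbb B$ with at most $(3KL)^d$ points. By Ville's inequality and a union bound, with probability at least $1-2\delta$ both processes stay below $e^{\beta-1}$ for all steps and all net points.

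By (1), $\log p_\theta(s')$ is $L$-Lipschitz in $\theta$. Moving to the nearest net point therefore changes each of $Z_k$ and $\sum_{j<k}D_j$ by at most $1$. Hence, for all $\theta\in\mathbb B$,
$$Z_k(\theta)\le\beta,\qquad Z_k(\theta)+\sum_{j<k}D_j(\theta)\le2\beta.$$
The first inequality gives $\theta^\star\in\mathcal C_k$. Every $\theta\in\mathcal C_k$ has $Z_k(\theta)\ge-\beta$, so the second gives $\theta\in\mathcal D_k$. ∎

### A.2 Proof of Lemma 2

Let $\xi=\phi_{s'}-\phi_{s''}$, with $s',s''$ independent draws from $p^\star$ at the triple of episode $j$. Define
$$S_j=\mathbb E\Big[\frac{\xi\xi^\top}{\max\{1,\omega_j(\xi)^2\}}\Big],\qquad A_k=I+\sum_{j<k}S_j.$$
Fix $\theta\in\mathcal D_k$ and $j<k$, and put $\Delta=\theta-\theta^\star$ and $\rho=\log(p_\theta/p^\star)$. Then $\Delta^\top\xi=\rho(s')-\rho(s'')$. Since $\mathcal D_k\subseteq\mathcal D_j$, we also have $|\Delta^\top\xi|\le\omega_j(\xi)$. Using $\min\{1,\rho^2\}\le7(e^{\rho/2}-1)^2$, we obtain
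$$\Delta^\top S_j\Delta\le\mathbb E\min\{1,(\Delta^\top\xi)^2\}\le4\,\mathbb E\min\{1,\rho^2\}\le28D_j(\theta).$$
Thus $\Delta^\top A_k\Delta\le4+84\beta\le88\beta$. By Cauchy–Schwarz, $\omega_k(\xi)^2\le88\beta\,\xi^\top A_k^{-1}\xi$ for every $\xi$. Since $\min\{1,\omega^2\}=\omega^2/\max\{1,\omega^2\}$,
$$\chi_k\le88\beta\min\{1,\mathrm{tr}(A_k^{-1}S_k)\}\le176\beta\log\frac{\det A_{k+1}}{\det A_k}.$$
Sum over $k$ and use $\det A_{K+1}\le(1+KL^2)^d\le e^{2\beta}$. ∎

### A.3 Proof of Lemma 3

Let $\eta=1/N$, so that $\eta\le M^{-2}$ and $\eta n\ge M^2$. Starting from $m_1=0$ and $a_1=0$, define the moving averages
$$m_{i+1}=m_i+\eta(\bar x_i-m_i),\qquad a_{i+1}=a_i+\eta(b_i-a_i).$$
Then $\|m_i\|\le R$ and $|a_i|\le M$. For $\theta\in\mathcal K_i$,
$$m_i^\top\theta-a_i=\sum_{j<i}\eta(1-\eta)^{i-1-j}(\bar x_j^\top\theta-b_j)\le\eta N=1.$$
Hence $\sup_{\mathcal K_i}X_i^\top\theta\le\|X_i-tm_i\|+ta_i+t$. Telescoping gives $\frac1n\sum_i(a_i-b_i)=-a_{n+1}/(\eta n)\le1$. By Jensen's inequality, the left side of the lemma is therefore at most
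$$\Big(\frac1n\sum_i\mathbb E\|X_i-tm_i\|^2\Big)^{1/2}+4. \tag{4}$$

Expanding the square gives
$$\mathbb E\|X_i-tm_i\|^2\le R^2-t(2-t)\|m_i\|^2-2t\,m_i^\top(\bar x_i-m_i).$$
For the last term, note that
$$2\eta\,m_i^\top(\bar x_i-m_i)=\|m_{i+1}\|^2-\|m_i\|^2-\eta^2\|\bar x_i-m_i\|^2.$$
Since $m_1=0$, the average of $-2t\,m_i^\top(\bar x_i-m_i)$ is at most $4t\eta R^2\le8$.

For the middle term, $\frac1n\sum_im_i=\bar x-m_{n+1}/(\eta n)$. By convexity,
$$\frac1n\sum_i\|m_i\|^2\ge\|\bar x\|^2-\frac{2R^2}{\eta n}\ge\|\bar x\|^2-2.$$
As $0\le t(2-t)\le1$, the quantity under the root in (4) is at most $R^2-t(2-t)\|\bar x\|^2+10$. Finally, $\sqrt{10}+4<8$. ∎

### A.4 Proof of Lemma 4

Let $p=p_\theta$ with $\theta\in\mathcal C_{k,h}$ and $\max p\ge1-\sigma_0^2$. At a most likely state of $p$, we have $\bar p=\tilde p\ge p$. At every other state, $p\le\min\{\tilde p,\sigma_0^2\}\le\bar p$. This applies to $p^\star$ by (2), and to $\hat p$ because $\max\hat p\ge\max p^\star$.

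Put $J(s',s'')=p^\star(s')\hat p(s'')$ and
$$Y(s',s'')=\log\frac{J(s',s'')}{J(s'',s')}=(\theta_h^\star-\hat\theta)^\top(\phi_{s'}-\phi_{s''}).$$
Then $J(s',s'')-J(s'',s')=\big(J(s',s'')+J(s'',s')\big)\tanh(Y/2)$. Symmetrizing in $(s',s'')$ twice gives
$$
p^\star V-\hat pV=\sum_{s',s''}J(s',s'')\big(V(s')-V(s'')\big)=\sum_{s',s''}J(s',s'')\tanh(Y/2)\big(V(s')-V(s'')\big).
$$
Since $|\tanh(Y/2)|\le\min\{1,w\}$ and $p^\star\le\bar p$, this is at most $\Gamma(V)$ in absolute value.

It follows that $\widehat Q_{k,h}\ge\min\{H,r+p^\star\widehat V_{k,h+1}\}$, and backward induction gives optimism. ∎

### A.5 Proof of Lemma 6

Write $p_{k,\theta}$ and $p_k^\star$ for the distributions at the triple of episode $k$, and let $\mathrm{KL}_k(\theta)=\mathrm{KL}(p_k^\star\|p_{k,\theta})$.

**Step 1: overestimated states have small total probability.** For $s'\in G_k$, some $\theta\in\mathcal D_k$ has $p_{k,\theta}(s')>6p_k^\star(s')$. By Markov's inequality, $s''\sim p_k^\star$ satisfies $p_{k,\theta}(s'')\le2p_k^\star(s'')$ with probability at least $1/2$. For such $s''$, we have $\omega_k(\phi_{s'}-\phi_{s''})\ge\log3>1$. Hence $p_k^\star(G_k)\le2\chi_k$, and Lemma 2 gives
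$$\sum_kp_k^\star(G_k)\le704\beta^2.$$
In particular, at most $704\beta^2/p_{\min}$ of the sets $G_k$ are nonempty. This proves case (c).

For $\theta\in\mathcal D_k$, the inequality $p\le2p^\star+2(\sqrt p-\sqrt{p^\star})^2$ and Lemma 10 give
$$\sum_{j<k}p_{j,\theta}(G_j)\le1414\beta^2,\qquad\sum_{j<k}\mathrm{KL}_j(\theta)\le12L\beta. \tag{5}$$

**Step 2: linearization.** Let $o_k\in[0,L]$ be the entropy of $p_k^\star$, and let $x_{k,s'}=\phi_{s'}-\mathbb E_{p_k^\star}\phi$. The normalizing constant cancels in $\log p_{k,\theta}(s')-\mathbb E_{p_k^\star}\log p_{k,\theta}$, so
$$x_{k,s'}^\top\theta=\log p_{k,\theta}(s')+o_k+\mathrm{KL}_k(\theta). \tag{6}$$
The right side is at least $o_k-L$ on all of $\mathbb B$. Therefore $\|x_{k,s'}\|\le L-o_k$.

Set $(t,\zeta)=(2,\log(1/\sigma_0^2)-2)$ in case (a), and $(t,\zeta)=(1/c^2,0)$ in case (b). We claim that for $s'\in G_k$,
$$\max_{\theta\in\mathcal D_k}x_{k,s'}^\top\theta\ge o_k+t\log\bar p(s')+\zeta. \tag{7}$$
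Apply (6) to a $\theta$ attaining $\tilde p(s')$. This gives $x_{k,s'}^\top\theta\ge o_k+\log\bar p(s')+\mathrm{KL}_k(\theta)$. The claim follows at once in case (b). It also follows in case (a) if $\bar p(s')\le\sigma_0^2$ or $\sigma_0^2\ge1/2$.

In the remaining situation, the definition of $\bar p$ forces $p_{k,\theta}(s')\ge1-\sigma_0^2$. Also $p_k^\star(s')<1/6<1-\sigma_0^2$, so (2) gives $p_k^\star(s')\le\sigma_0^2$. Data processing for the event $\{s'\}$ yields
$$\mathrm{KL}_k(\theta)\ge(1-\sigma_0^2)\log(1/\sigma_0^2)-\log2\ge\zeta,$$
which proves (7).

**Step 3: applying the reflection inequality.** Fix $\varepsilon\in[\kappa,1]$ and an integer $o\in[0,L]$. Let $I=\{k:q_k\ge\varepsilon,\ \lfloor o_k\rfloor=o\}$, and set
$$\tau=e^{-20}\varepsilon/\Lambda,\qquad M=3L+20,\qquad N=1414\beta^2/\tau+12L\beta+M^2.$$
We show that $|I|<M^2N$. Suppose otherwise.

For $k\in I$, let $\nu_k$ be the distribution $\bar p/q_k$ on $G_k$. Let $X_k=x_{k,s'}$ with $s'\sim\nu_k$, and let
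$$b_k=o_k-\mathrm{Ent}(\nu_k)+\log\tau.$$
Since $1\le\Lambda\le e^{L/2}$ and both entropies lie in $[0,L]$, we have $|b_k|\le M$.

Jensen's inequality gives $\mathbb E_{\nu_j}\log p_{j,\theta}+\mathrm{Ent}(\nu_j)\le\log p_{j,\theta}(G_j)$. Combined with (6) and $\log y\le y$, this shows
$$(\bar x_j^\top\theta-b_j)_+\le p_{j,\theta}(G_j)/\tau+\mathrm{KL}_j(\theta).$$
By (5), Lemma 3 applies to the episodes of $I$ in increasing order, with $\mathcal K_k=\mathcal D_k$ and $R=L-o$.

Now average (7) over $\nu_k$, using $\mathbb E_{\nu_k}\log\bar p=\log q_k-\mathrm{Ent}(\nu_k)$. The entropy of $\nu_k$ cancels when we subtract $tb_k$. Since $q_k/\tau\ge e^{20}\Lambda$, Lemma 3 gives
$$t(20+\log\Lambda)+\zeta-(t-1)\max_{k\in I}o_k\le\sqrt{(L-o)^2-t(2-t)\|\bar x\|^2}+8. \tag{8}$$

In case (a), the left side of (8) is at least $L-o+37$, and the right side equals $L-o+8$. This is a contradiction.

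In case (b), (1) and (2) give
$$o_k\le(1+L)(1-\max p_k^\star)\le8L\kappa^c<5.$$
For $s'\in G_k$, we have $p_k^\star(s')<1/6$ and $p_k^\star(s')(1-p_k^\star(s'))\le\kappa^c$. Hence $\log p_k^\star(s')\le-cL+2\kappa^c$. Taking $\theta=\theta^\star$ in (6) gives $\bar x^\top\theta^\star\le-cL+10L\kappa^c$. Therefore
$$\|\bar x\|^2\ge c^2L^2-20L^2\kappa^c\ge c^2L^2-22,$$
where we used $L^2e^{-cL}\le8/e^2$.

Since $1-t(2-t)c^2=(1-c^2)/c^2$, the right side of (8) is at most $L\sqrt{1-c^2}/c+13$. The left side is at least $L\sqrt{1-c^2}/c+15$. This is again a contradiction.

**Step 4: integration.** Summing over $o$, the number $n(\varepsilon)$ of episodes with $q_k\ge\varepsilon$ is at most $CL^3(\beta^2\Lambda/\varepsilon+L\beta+L^2)$. Each $q_k$ is either zero or at least $\kappa$. Hence
$$\sum_k\min\{1,q_k\}=\kappa\,n(\kappa)+\int_\kappa^1n(\varepsilon)\,d\varepsilon\le C\beta^2L^5\Lambda. \qquad∎$$

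### A.6 Proof of Theorem 5

Work on the event of Lemma 1. At the visited triples, define
$$e_{k,h}=\big(\widehat V_{k,h}(s_{k,h})-r(s_{k,h},a_{k,h})-p^\star\widehat V_{k,h+1}\big)_+,$$
$$\mathcal E=\sum_{k,h}e_{k,h},\qquad\widehat W=\sum_{k,h}\mathrm{Var}_{p^\star}(\widehat V_{k,h+1}).$$
Lemma 4 gives $e_{k,h}\le\min\{H,2\Gamma(\widehat V_{k,h+1})\}$.

Outside $G_{k,h}$, we have $\hat p\le\bar p\le6p^\star$. In the sum defining $\Gamma$, the pairs with $s'\in G_{k,h}$ have total weight $q_{k,h}$. The other pairs with $s''\in G_{k,h}$ have total weight at most $6q_{k,h}$. Also $w\le\omega_{k,h}$, because $\mathcal C_{k,h}\subseteq\mathcal D_{k,h}$. Applying Cauchy–Schwarz to the remaining pairs,
$$\Gamma(\widehat V_{k,h+1})\le36\sqrt{2\chi_{k,h}\mathrm{Var}_{p^\star}(\widehat V_{k,h+1})}+7Hq_{k,h}.$$
Lemmas 2 and 6 now give
$$\mathcal E\le C\beta\sqrt{H\widehat W}+C\beta^2H^2L^5\Lambda. \tag{9}$$

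Let $\mathbb E_k$ denote expectation given the past and $s_{k,1}$. The hypothesis of Lemma 4 is determined at that time. Optimism and unrolling the Bellman equation show that the regret of episode $k$ is at most $\mathbb E_k\sum_he_{k,h}$. By Lemma 11, except with probability $\delta$,
$$\mathrm{Reg}\le\sum_k\mathbb E_k\sum_he_{k,h}\le2\mathcal E+2H^2\beta. \tag{10}$$

It remains to bound $\widehat W$. Suppose that functions $F_h:\mathcal S\to[0,H]$, fixed at the start of the episode, satisfy $F_{H+1}=0$ and $F_h(s_{k,h})\le y_h+p^\star F_{h+1}$ with $y_h\ge0$. Shifting the index of the second moments gives
$$
\mathbb E_k\sum_h\mathrm{Var}_{p^\star}(F_{h+1})\le\mathbb E_k\sum_h\big(F_h(s_{k,h})^2-(p^\star F_{h+1})^2\big)\le2H\,\mathbb E_k\sum_hy_h.
$$
Use this with $(F_h,y_h)=(\widehat V_{k,h},\,1+e_{k,h})$ and with $(F_h,y_h)=(\widehat V_{k,h}-V_h^\star,\,e_{k,h})$. In both cases the variances in one episode sum to at most $H^3$.

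Apply Lemma 11 twice more, together with (10) and $\mathrm{Var}(\widehat V)\le2\mathrm{Var}(V^\star)+2\mathrm{Var}(\widehat V-V^\star)$. Except with probability $2\delta$,
$$\widehat W\le C\big(\min\{W,KH^2\}+H\mathcal E+H^3\beta\big).$$
Substitute this into (9) and use $C\beta H\sqrt{\mathcal E}\le\mathcal E/2+C^2\beta^2H^2/2$. The theorem then follows from (10). ∎

### A.7 Proof of Theorem 7

Both lower bounds use the following notation. Let $\mu(x)=1/(1+e^{-x})$, $m=d-1$ and $\mathcal V=\{\pm m^{-1/2}\}^m$. Define $B\ge z\ge0$ by $\mu(B)\mu(-B)=\kappa$ and $4\mu(z)\mu(-z)=\sigma_0^2$. Then
$$\kappa\le e^{-B}\le4\kappa,\qquad \sigma_0^2/4\le e^{-z}\le\sigma_0^2,\qquad\sigma_0^2/4\le\mu(-z)\le\sigma_0^2/2. \tag{11}$$
Given $\alpha\in(0,1]$, a *probe* with action $v\in\mathcal V$ has two reachable states. One is an absorbing goal state with reward $1$ and feature $B(-\alpha,\sqrt{1-\alpha^2}\,v)$. The other has feature $0$. The first feature has norm $B$, so the curvature is exactly $\kappa$.

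We use the standard fact that the expected regret equals the expected sum of the gaps $V_h^\star(s_{k,h})-Q_h^\star(s_{k,h},a_{k,h})$.

**Construction.** Let $J=\min\{\lfloor H/2\rfloor,\lfloor\sigma_0^{-2}\rfloor\}$ and $g=\lfloor\lfloor H/2\rfloor/J\rfloor$, so that $H/6\le gJ\le H/2$. Split the first $gJ$ steps into $g$ blocks of length $J$.

The states are the goal and $1,\dots,g$, the latter with reward zero. The action set is $\mathcal V$. During block $i$, each action in state $i$ is a probe that either reaches the goal or stays at $i$. At all other steps, state $i$ does not move.

The initial states cycle through $1,\dots,g$. Each occurs at least $n_0=\lfloor K/g\rfloor\ge KJ/H$ times, and $n_0\sigma_0^2\ge T/3$.

Let $b_0=(B-z)/2$. By (11), $e^{b_0}\ge\sigma_0/(4\sqrt\kappa)$ and $2\le b_0\le L/2$. For $b\in(0,b_0]$, take
$$\alpha^2=\frac{z+b}B,\qquad\theta_u=\Big(\alpha,\ \frac{b\,u}{B\sqrt{1-\alpha^2}}\Big),\quad u\in\mathcal V.$$
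Then $\theta_u\in\mathbb B$, because $b\le B(1-\alpha^2)$. Probe $v$ has logit $-z-b+b\,u^\top v\le-z$, so all variances are at most $\sigma_0^2$. Draw $\theta_h^\star=\theta_{u_h}$, with the $u_h$ independent and uniform on $\mathcal V$.

**Gaps.** Any policy reaches the goal with probability at most $J\mu(-z)\le1/2$. At a probing step $h$, reaching the goal is therefore worth at least $(H-h)/2\ge H/4$ more than staying. For $z\ge0$, we have $\mu(-z)-\mu(-z-b/2)\ge\mu(-z)\tanh(b/4)$. Thus a probe with $u_h^\top v\le1/2$ has gap at least $H\sigma_0^2\min\{1,b\}/80$.

**Information.** Fix a probing step $h$, condition on the other $u_{h'}$, and write $u=u_h$. Consider the interaction up to the end of the $n$-th episode that starts in the state assigned to $h$, where $n\le n_0$. Let $v_1,\dots,v_n$ be the actions at step $h$ in those $n$ episodes.

Consider a clipped model in which the logit at step $h$ is $-z-b+\min\{1,b\,u^\top v\}$. It agrees with the true model until the first action with $u^\top v>1/b$. Bernoulli laws with logits $x,y$ have KL divergence at most $\frac12e^{\max\{x,y\}}(x-y)^2$. Flipping one coordinate of $u$ changes a logit by at most $2b/m$. By the chain rule, the KL divergence between the two clipped interactions is at most
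$$\epsilon=6n\sigma_0^2e^{-b}b^2/m^2.$$

*First choice.* Let $n=n_0$ and $b=\min\{1,m/(20\sqrt{n_0\sigma_0^2})\}$. Clipping is inactive, and $\epsilon\le0.015$. Lemma 12, with a list of size one and $s=1/2$, gives $\mathbb P(u^\top v_j>1/2)\le1/4$ for each $j$. Here $n\sigma_0^2\min\{1,b\}\ge\min\{T,d\sqrt T\}/C$.

*Second choice.* Let $b=b_0$ and $n=\min\{n_0,\lfloor m^2e^b/(200\sigma_0^2b^4)\rfloor\}$. Then $\epsilon\le0.03/b^2$. Since $m\ge10L^3$, we have $n\ge1$ and
$$\log n\le2\log m+2L\le m/L^2\le m/(4b^2).$$
Lemma 12, with the list $\{v_1,\dots,v_n\}$ and $s=1/b$, gives
$$\mathbb P(\exists j:\ u^\top v_j>1/b)\le0.12+4b^2/m\le1/4.$$
This event has the same probability in the clipped and true models, and $1/b\le1/2$. Here $n\sigma_0^2\ge\min\{T,d^2\sigma_0/(L^4\sqrt\kappa)\}/C$.

**Conclusion.** Under either choice, each of the $n$ episodes makes a probe at step $h$ with $u^\top v_j\le1/2$ with probability at least $1/2-1/4$. The average regret is therefore at least
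$$\frac H6\cdot\frac n4\cdot\frac{H\sigma_0^2\min\{1,b\}}{80}.$$
The better of the two choices proves the theorem. ∎

### A.8 Proof of Theorem 9

Use the notation of A.7 with $\sigma_0^2=4\kappa^c$, and set
$$\alpha=\max\{c,1/\sqrt2\},\qquad b=B\alpha\sqrt{1-\alpha^2},\qquad g=\lfloor H/2\rfloor.$$

**Construction.** There are states $1,\dots,g$ with reward zero, and three absorbing states: the goal, a safe state with reward $1/4$, and a sink with reward zero. The initial states cycle through $1,\dots,g$. State $h$ moves only at step $h$. There, each $v\in\mathcal V$ is a probe leading to the goal or the sink, and one further action, *exit*, leads surely to the safe state.

Let every component of $\Theta^0$ equal $(z/(B\alpha),0)$. To see that this lies in $\mathbb B$, note that
$$cL=z+2\log(1+e^{-z}),\qquad L=B+2\log(1+e^{-B}).$$
Since $0<z\le B$, we get $cL/z\ge L/B$, and so $z/B\le c\le\alpha$.

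Under $\Theta^0$, every probe has logit $-z$, variance $4\kappa^c$, and success probability at most $1/8$. Hence every probe has gap at least $(H-h)/8\ge H/16$.

Let $\Theta^{h,u}$ be obtained from $\Theta^0$ by replacing component $h$ with the unit vector $(\sqrt{1-\alpha^2},\alpha u)$, where $u\in\mathcal V$. Probe $v$ at step $h$ then has logit $-b+b\,u^\top v$. Probe $u$ succeeds with probability $1/2$, so exit has gap at least $H/8$.

**Coupling.** Let $n=\lfloor\min\{e^z,e^b\}/8\rfloor$. By (11),
$$\kappa^{-f(c)}/32\le n+1\le\kappa^{-1/2}\le K/H.$$
Let $A_h$ be the event that at most $n$ probes are made at step $h$ during the $K$ episodes.

Let $\mathbb P_\varnothing$ be the law under which all probes at step $h$ fail and the other steps follow $\Theta^0$. Couple it with the law under $\Theta^0$ or $\Theta^{h,u}$ until the first successful probe at step $h$. The two runs agree on $A_h$ unless one of the first $n$ probes succeeds. Hence
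$$|\mathbb P_{\Theta^0}(A_h)-\mathbb P_\varnothing(A_h)|\le ne^{-z}\le1/8.$$
The probes made under $\mathbb P_\varnothing$ do not depend on $u$. For uniform $u$ and fixed $v$, we have $\mathbb E_ue^{b\,u^\top v}=\cosh(b/m)^m\le e^{b^2/(2m)}\le2$. Therefore
$$\mathbb E_u\big|\mathbb P_{\Theta^{h,u}}(A_h)-\mathbb P_\varnothing(A_h)\big|\le2ne^{-b}\le1/4.$$

**Conclusion.** Suppose $\mathbb P_{\Theta^0}(A_h)\ge1/2$ for some $h$. Then $\mathbb P_{\Theta^{h,u}}(A_h)\ge1/8$ for some $u$. On $A_h$, the learner exits at step $h$ at least $\lfloor K/g\rfloor-n\ge K/H$ times. Its expected regret under $\Theta^{h,u}$ is then at least $K/64$, contrary to the hypothesis.

So for every $h\le g$, the learner makes at least $n+1$ probes at step $h$ with $\Theta^0$-probability above $1/2$. It follows that
$$\mathbb E_{\Theta^0}\mathrm{Reg}\ge\frac H3\cdot\frac12\cdot\frac{\kappa^{-f(c)}}{32}\cdot\frac H{16}=\frac{H^2\kappa^{-f(c)}}{3072}. \qquad∎$$

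## Appendix B: Technical Results

The three results below are standard, and we include proofs for completeness.

**Lemma 10 (KL and Hellinger Divergences; cf. Birgé and Massart, 1998).** If $p^\star\le e^Lp$ and $L\ge1$, then $\mathrm{KL}(p^\star\|p)\le4L\sum_{s'}(\sqrt{p(s')}-\sqrt{p^\star(s')})^2$.

*Proof.* Let $y=\frac12\log(p/p^\star)\ge-L/2$, and take expectations under $p^\star$. The two distributions have the same support in our application, so
$$\mathrm{KL}(p^\star\|p)=\mathbb E(e^y-1)^2+2\,\mathbb E(e^y-1-y).$$
For $y\ge0$, we have $e^y-1-y\le(e^y-1)^2$. For $y=-a<0$, two uses of $(1+a)e^{-a}\le1$ give
$$e^{-a}-1+a\le a(1-e^{-a})\le(1+a)(1-e^{-a})^2.$$
Thus $\mathrm{KL}(p^\star\|p)\le(3+L)\,\mathbb E(e^y-1)^2$. ∎

**Lemma 11 (Multiplicative Chernoff Bounds).** Let $Y_k\in[0,R]$ be adapted, with conditional means $\bar Y_k$. Each of the following holds with probability at least $1-\delta$:
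$$\sum_kY_k\le2\sum_k\bar Y_k+R\log\frac1\delta,\qquad\sum_k\bar Y_k\le2\sum_kY_k+2R\log\frac1\delta.$$

*Proof.* By convexity, the conditional means of $e^{Y_k/R}$ and $e^{-Y_k/R}$ are at most $e^{2\bar Y_k/R}$ and $e^{-\bar Y_k/(2R)}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 12 (List Decoding on the Hypercube).** Let $u$ be uniform on $\mathcal V$, and let $Y$ have law $P_u$ given $u$. Suppose $\mathrm{KL}(P_u\|P_{u'})\le\epsilon$ whenever $u,u'$ differ in one coordinate. Let $s>0$, and let $\mathcal N(Y)\subseteq\mathcal V$ have at most $n$ elements, where $\log n<ms^2/2$. Then
$$\mathbb P\big(\exists v\in\mathcal N(Y):u^\top v>s\big)\le\frac{m\epsilon+\log2}{ms^2/2-\log n}.$$

*Proof.* The coordinates of $u$ are independent, so $I(u;Y)\le\sum_iI(u_i;Y\mid u_{-i})\le m\epsilon$. If $u$ and $Y$ were independent, Hoeffding's inequality would give the event probability at most $ne^{-ms^2/2}$. Let $P$ be its true probability. Data processing gives $I(u;Y)\ge P\,(ms^2/2-\log n)-\log2$, and the claim follows. ∎
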